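\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nk}{\mathcal{N}_k}
\newcommand{\hg}{\widehat{g}}

\begin{document}

\title{Deep-Relative-Trust Diffusion on Non-IID Data:\\ Linear Speedup and Its Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep-relative-trust (DRT) diffusion lets each agent choose its combination weights, layer by layer, from the models it receives. The weights are therefore correlated with the gradient noise and do not preserve any fixed network average. The existing convergence guarantee requires identically distributed data and bounded gradients, and does not improve with the number of agents. We remove both requirements and prove a non-convex rate with linear speedup. Up to a higher-order remainder, the bound is that of classical diffusion plus one term, and we show that this term is attained. We also show that the speedup requires more than a bound on the noise variance, and that the steady-state error vanishes with the step-size $\mu$ on all problems if and only if the stabilizing constant $\kappa$ of the algorithm satisfies $\kappa/\mu^2\to\infty$.
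\end{abstract}

\section{Introduction}
Suppose that $K\ge2$ agents train copies of a neural network with $L$ layers. Agent $k$ holds parameters $w_k=\mathrm{col}\{w_k^{(p)}\}_{p=1}^L$ and a risk $J_k$, which it accesses through stochastic gradients $\widehat{\nabla J}_k$. For a probability vector $\pi$, define the aggregate risk
\begin{equation}
J_\pi(w)\triangleq\sum_{k=1}^K\pi_kJ_k(w).
\end{equation}
Uniform $\pi$ gives the usual consensus objective $J$. The diffusion algorithm \cite{Sayed} alternates between a local gradient step and an average over neighbors with a fixed combination matrix. If this matrix is symmetric and doubly stochastic with spectral gap $\gamma$, the mean-square gradient over $T$ iterations is of order at most \cite{Lian,Koloskova}
\begin{equation}\label{eq:classical}
\frac{\Delta}{\mu T}+\frac{\mu\delta\sigma^2}{K}+\frac{\mu^2\delta^2\nu^2}{\gamma},
\qquad \nu^2\triangleq\sigma^2+\frac{\zeta^2}{\gamma}.
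\end{equation}
Here $\mu$ is the step-size, $\Delta$ the initial suboptimality, $\delta$ the smoothness constant, $\sigma^2$ the noise variance and $\zeta^2$ the data heterogeneity. The factor $1/K$ is known as linear speedup. The noise part of the last term has recently been refined using the full spectrum of the matrix \cite{Takezawa}.

Li, Fainman and Vlaski \cite{LFV} proposed to compute the weights from the deep relative trust \cite{Bernstein} between neighboring models. Their main theorem is a descent relation for the resulting DRT diffusion algorithm, from which they conclude that an $O(\mu)$-mean-square-stationary point is reached in $O(1/\mu^2)$ iterations. It assumes bounded gradients and IID data, and its noise term is of order $K\mu\delta\sigma^2$, which is $K^2$ times the one in \eqref{eq:classical}. The non-IID case is studied there only numerically.

The obstacle is that the DRT combination step moves the network average, in a direction that depends on the gradient noise. Analyses of state-dependent communication such as \cite{Lobel} rule this out through double stochasticity. Recent methods for time-varying or adaptive row-stochastic weights \cite{Liang,DuWai,Refinement} add correction mechanisms, which DRT diffusion does not have. The closest results for uncorrected recursions are those of Mathkar and Borkar \cite{Mathkar} and of Morral, Bianchi and Fort \cite{Morral}. The latter show that weights which are not doubly stochastic change the limit points, and prove a central limit theorem. Both works are asymptotic and give no finite-time rate.

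In this work we prove such a rate for the unmodified DRT recursion, with non-IID data and unbounded gradients. It consists of \eqref{eq:classical}, one additional term of order $\mu^2\nu^4/\kappa$, and a remainder which is $O(\mu^3)$ when the noise has a fourth moment (Theorems \ref{thm:main} and \ref{thm:bounded}). Here $\kappa$ is a constant that \cite{LFV} includes for numerical stability. The proof rests on the observation that a combination step can move the centroid only in proportion to the disagreement it removes. We then show that the additional term is tight (Theorem \ref{thm:tight}), that a variance bound alone allows a linear \emph{slowdown} (Theorem \ref{thm:moment}), and that $\kappa=O(\mu^2)$ allows a bias which does not vanish with $\mu$, even on IID data (Theorem \ref{thm:kappa}). In particular, the stationarity guarantee of \cite{LFV}, which is stated for $\kappa\ge0$, fails at $\kappa=0$.

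\section{DRT Diffusion}
Let $\Nk$ be the neighborhood of agent $k$, including $k$, and let $n_k=|\Nk|$. Fix $N\ge1$, $\kappa\ge0$ and graph weights $c_{\ell k}$, which are positive for $\ell\in\Nk$ and zero otherwise. The algorithm of \cite{LFV} is
\begin{equation}\label{eq:alg}
\psi_{k,i}=w_{k,i-1}-\mu\widehat{\nabla J}_k(w_{k,i-1}),\qquad
w_{k,i}^{(p)}=\sum_{\ell\in\Nk}a_{\ell k}^{(p)}(u_i)\,\psi_{\ell,i}^{(p)} .
\end{equation}
Given models $u=\mathrm{col}\{u_k\}$, agent $k$ assigns to each $\ell\in\Nk\setminus\{k\}$ a score and a clipped score
\begin{equation}\label{eq:score}
\omega_{\ell k}^{(p)}=\frac{c_{\ell k}}{\|u_\ell^{(p)}\|^2+\kappa}\prod_{p'\ne p}\left(1+\frac{\|u_k^{(p')}-u_\ell^{(p')}\|^2}{\|u_\ell^{(p')}\|^2+\kappa}\right),\qquad
\widetilde\omega_{\ell k}^{(p)}=\min\Big\{\omega_{\ell k}^{(p)},\,N\min_{m\in\Nk\setminus\{k\}}\omega_{mk}^{(p)}\Big\}.
\end{equation}
The combination weights are
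\begin{equation}\label{eq:weights}
a_{kk}^{(p)}=a_{kk}\triangleq\frac{c_{kk}}{c_{kk}+n_k-1},\qquad
a_{\ell k}^{(p)}(u)=(1-a_{kk})\frac{\widetilde\omega_{\ell k}^{(p)}}{\sum_{m\in\Nk\setminus\{k\}}\widetilde\omega_{mk}^{(p)}} .
\end{equation}
These are the weights of \cite{LFV} after common factors have been cancelled.

We write $w_i$ and $\psi_i$ for the stacked iterates. The weights may be evaluated at $u_i=\psi_i$, as the incremental derivation in \cite{LFV} suggests, or at $u_i=w_{i-1}$, as in the appendix of that paper. \emph{All our results hold for both choices.} Unless stated otherwise, $\kappa>0$ and the agents start from a common deterministic model. Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences.

\section{Convergence Analysis}
We begin with the combination matrices $A^{(p)}(u)=[a_{\ell k}^{(p)}(u)]$.

\begin{assumption}[Connectivity]\label{as:graph}
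The graph with weights $c_{\ell k}$ is strongly connected.
\end{assumption}

When all models agree, the scores of agent $k$ are proportional to $c_{\ell k}$. The resulting matrix $\bar A=[\bar a_{\ell k}]$ thus depends neither on the layer nor on the common model. Let $a$ be its smallest positive entry, and put $P=\bar A^\top$.

Recall that the Dobrushin coefficient of a row-stochastic matrix is half the largest $\ell_1$ distance between two rows. It is the best factor by which the matrix contracts the diameter $\max_{k,\ell}\|x_k-x_\ell\|$ of a collection of scalars or vectors.

\begin{lemma}[Combination weights]\label{lem:weights}
Under Assumption \ref{as:graph}, the following hold.
\begin{enumerate}
\item[(i)] There is an integer $\tau\ge1$, depending only on $[c_{\ell k}]$ and $N$, such that every product of $\tau$ matrices of the form $A^{(p)}(u)^\top$ has Dobrushin coefficient at most $1/4$.
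\item[(ii)] If $t_k\triangleq\max_{\ell\in\Nk}\|u_\ell-u_k\|/\sqrt\kappa\le1/4$, then $|a_{\ell k}^{(p)}(u)-\bar a_{\ell k}|\le4t_k\bar a_{\ell k}$ for all $\ell$ and $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the standard ergodicity argument \cite{Tsitsiklis}, also used in \cite{LFV}. By clipping, all weights on edges and self-loops are at least some $a_0>0$. A product of $K-1$ matrices then has all entries at least $a_0^{K-1}$, so its coefficient is at most $1-a_0^{K-1}$. The coefficient is submultiplicative.

For (ii), the logarithm of the product in \eqref{eq:score} lies in $[0,t_k^2]$, and $x\mapsto\log(\|x\|^2+\kappa)$ is $\kappa^{-1/2}$-Lipschitz. Hence $(\|u_k^{(p)}\|^2+\kappa)\omega_{\ell k}^{(p)}$ is within a factor $e^{5t_k/4}$ of $c_{\ell k}$. Clipping is monotone and positively homogeneous, so it preserves this comparison. After normalization, $a_{\ell k}^{(p)}(u)$ is within a factor $e^{5t_k/2}\le1+4t_k$ of $\bar a_{\ell k}$.
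\end{proof}

From now on, $\pi$ is the Perron vector of $\bar A$, that is, the positive probability vector with $\bar A\pi=\pi$. Our conditions on the data are as follows.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla J_k$ is $\delta$-Lipschitz, and $J^o\triangleq\inf J_\pi>-\infty$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{as:het}
For all $w$, $\sum_k\pi_k\|\nabla J_k(w)-\nabla J_\pi(w)\|^2\le\zeta^2$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Let $\F_i$ be the history up to time $i$. Given $\F_{i-1}$, the vectors $s_{k,i}\triangleq\widehat{\nabla J}_k(w_{k,i-1})-\nabla J_k(w_{k,i-1})$ have mean zero, are uncorrelated across agents, and satisfy
\begin{equation}
\E[\|s_{k,i}\|^2\mid\F_{i-1}]\le\sigma^2,\qquad \E[\|s_{k,i}\|^q\mid\F_{i-1}]\le\sigma_q^q
\end{equation}
for some $q\in[2,4]$.
\end{assumption}

The case $q=2$ is the bounded-variance model of \cite{LFV}. Assumption \ref{as:het} follows from bounded gradients, and also from IID data, whereas \cite{LFV} requires both.

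\subsection{Network Centroid}
The centroid in \cite{LFV} is defined by the limit of a product of future combination matrices. Its coefficients depend on noise that has not yet been drawn, so the noise averaged with them need not have mean zero. We use the deterministic vector $\pi$ instead, as is done for fixed matrices in \cite{Sayed,VlaskiSayed}, and account for the motion of this centroid during the combination step.

For a stacked vector $x=\mathrm{col}\{x_k\}$, define
\begin{equation}
x_c=\sum_k\pi_kx_k,\qquad V(x)=\sum_k\pi_k\|x_k-x_c\|^2,\qquad
D(x)^2=\sum_{p=1}^L\max_{k,\ell}\|x_k^{(p)}-x_\ell^{(p)}\|^2 .
\end{equation}
Both $\sqrt V$ and $D$ are seminorms, a combination step does not increase $D$, and
\begin{equation}\label{eq:equiv}
\sqrt{V(x)}\le\max_k\|x_k-x_c\|\le D(x)\le\chi\sqrt{V(x)},\qquad\chi\triangleq\sqrt{2/\min\nolimits_k\pi_k}.
\end{equation}
Write $(Px)_k=\sum_\ell\bar a_{\ell k}x_\ell$, and let $\Gamma_k(x)=\sum_\ell\bar a_{\ell k}\|x_\ell-(Px)_k\|^2$ be the variance of $x$ over $\Nk$. Expanding the squares and using $\bar A\pi=\pi$ gives
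\begin{equation}\label{eq:gap}
\sum_k\pi_k\Gamma_k(x)=V(x)-V(Px)\ge\gamma V(x),
\end{equation}
where the spectral gap $\gamma\le 1$ is defined as the largest constant for which the inequality holds. It is positive because the left side vanishes only at consensus. For symmetric $\bar A$, $\sqrt{1-\gamma}$ is the second largest modulus of an eigenvalue.

Let $g_i=\mathrm{col}\{\nabla J_k(w_{k,i-1})\}$ and $\hg_i=g_i+s_i$, and set
\begin{equation}
V_i=V(w_i),\qquad U_i=V(\psi_i)+\mu^2V(\hg_i),\qquad e_i=w_{c,i}-\psi_{c,i},\qquad\rho=\frac{\sqrt{a\kappa}}{36}.
\end{equation}
The next lemma shows that, near consensus, the displacement $e_i$ is offset by a decrease in disagreement.

\begin{lemma}[Centroid displacement]\label{lem:disp}
Under Assumption \ref{as:graph}, if $D(u_i)\le\rho$ and $D(\psi_i)\le\rho$, then
\begin{equation}\label{eq:disp}
V_i\le\Big(1-\frac\gamma2\Big)U_i,\qquad
\|e_i\|+\frac{V_i}\rho\le\Big(1-\frac\gamma4\Big)\frac{U_i}\rho .
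\end{equation}
\end{lemma}
\begin{proof}
Drop the time index and write $w=P\psi+E$, so that $e=E_c$. The weight errors of each agent sum to zero, and hence
\[
E_k^{(p)}=\sum_\ell\big(a_{\ell k}^{(p)}(u)-\bar a_{\ell k}\big)\big(\psi_\ell^{(p)}-(P\psi)_k^{(p)}\big).
\]
Apply Lemma \ref{lem:weights}(ii) and Jensen's inequality in each layer, and sum the squares over layers. This gives $\|E_k\|\le4t_k\sqrt{\Gamma_k(\psi)}$. Since $k\in\Nk$, we also have $\kappa t_k^2\le2\Gamma_k(u)/a$. As $u$ equals $\psi$ or $\psi+\mu\hg$, and $\sqrt{\Gamma_k}$ is a seminorm,
\[
\sqrt{\Gamma_k(u)\Gamma_k(\psi)}\le\tfrac32\Gamma_k(\psi)+\tfrac12\mu^2\Gamma_k(\hg).
\]
Put $Q=U-V(P\psi)=\sum_k\pi_k\Gamma_k(\psi)+\mu^2V(\hg)$. By \eqref{eq:gap}, we have $Q\ge\gamma U$ and
\[
\|e\|\le\sum_k\pi_k\|E_k\|\le\frac{6\sqrt2}{\sqrt{a\kappa}}\,Q\le\frac Q{4\rho}.
\]
Convexity of $V$ and $D(w)\le\rho$ give
\[
V(w)\le V(P\psi)+2\sum_k\pi_k(w_k-w_c)^\top E_k\le U-Q+\frac Q2 .
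\]
Thus $V(w)\le U-Q/2$ and $\|e\|+V(w)/\rho\le(U-Q/4)/\rho$.
\end{proof}

\subsection{Network Disagreement and Descent}
Unbounded noise can take the network out of the region covered by Lemma \ref{lem:disp}. We control these excursions with a scalar process $h_i$. Let $\nu$ be as in \eqref{eq:classical}, and define
\begin{equation}\label{eq:consts}
H=8\chi\tau,\qquad B=H(\zeta+\sigma_q),\qquad\epsilon=\frac{\mu B}\rho,\qquad\eta=\frac1{2\tau},
\end{equation}
\begin{equation}\label{eq:h}
Z_i=\mu H\big(\zeta+\sqrt{V(s_i)}\big),\qquad h_i=(1-\eta)h_{i-1}+\eta Z_i,\qquad h_0=4D(w_0).
\end{equation}
A common initialization has $h_0=0$. The step-size condition is
\begin{equation}\label{eq:step}
\mu\delta\le\min\Big\{\frac\gamma{13},\frac1{2H}\Big\}.
\end{equation}

\begin{lemma}[Network disagreement]\label{lem:dis}
Under Assumptions \ref{as:graph}--\ref{as:noise} and \eqref{eq:step}, for all $i\ge1$,
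\begin{gather}
\max\{D(w_{i-1}),D(\psi_i),D(w_i),\mu D(\hg_i)\}\le h_i,\label{eq:env}\\
\E[U_i\mid\F_{i-1}]\le(1+\gamma/4)V_{i-1}+20\mu^2\nu^2,\label{eq:U}\\
\E[Z_i^q\mid\F_{i-1}]\le(\rho\epsilon)^q,\qquad\E h_i^q\le(\rho\epsilon)^q,\qquad
\E V_i\le\frac4\gamma\big(20\mu^2\nu^2+\rho^2\epsilon^q\big).\label{eq:mom}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:dis}.
\end{proof}

We now attach to the centroid a radius $r_i$, which accounts for the displacement that the present disagreement may still cause. With $b_i=(h_i-\rho/2)_+$, let
\begin{equation}\label{eq:pot}
r_i=\min\{V_i/\rho,\,2\rho\}+12\tau b_i,\qquad
\Phi_i=J_\pi(w_{c,i})-J^o+r_i\|\nabla J_\pi(w_{c,i})\| .
\end{equation}
To first order, $\Phi_i$ is the largest excess risk within distance $r_i$ of the centroid. It has the form of the sharpness-aware loss of \cite{Foret}, here with a random radius and used only for analysis.

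\begin{lemma}[Descent relation]\label{lem:descent}
Under Assumptions \ref{as:graph}--\ref{as:noise} and \eqref{eq:step}, for all $i\ge1$,
\begin{equation}\label{eq:descent}
\E\Phi_i\le\E\Phi_{i-1}-\frac\mu4\E\|\nabla J_\pi(w_{c,i-1})\|^2+\mu^2\delta\sigma^2\|\pi\|^2
+C\mu\left(\frac{\mu^2\delta^2\nu^2}\gamma+\frac{\mu^2\nu^4}{a\kappa}+\mathcal R\right),
\end{equation}
where $\mathcal R\triangleq B^2\big(\mu\delta\tau^2\epsilon^{q-2}+\epsilon^{2q-2}\big)$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:descent}.
\end{proof}

\begin{theorem}[Convergence on non-IID data]\label{thm:main}
Let Assumptions \ref{as:graph}--\ref{as:noise} and \eqref{eq:step} hold, and put $\Delta=J_\pi(w_{c,0})-J^o$. For every $\kappa>0$ and $T\ge1$,
\begin{equation}\label{eq:main}
\mathcal G_T\triangleq\frac1T\sum_{i=0}^{T-1}\E\|\nabla J_\pi(w_{c,i})\|^2
\le\frac{4\Delta}{\mu T}+4\mu\delta\sigma^2\|\pi\|^2
+C\left(\frac{\mu^2\delta^2\nu^2}\gamma+\frac{\mu^2\nu^4}{a\kappa}+\mathcal R\right).
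\end{equation}
With the other parameters fixed, $\mathcal R=O(\mu^{q-1})$ as $\mu\to0$.
\end{theorem}
\begin{proof}
Sum \eqref{eq:descent}, and use $\Phi_0=\Delta$ and $\Phi_T\ge0$.
\end{proof}

The number of layers does not appear in \eqref{eq:main}. For distinct initial models, the bound holds with $\Delta$ replaced by another constant independent of $\mu$ and $T$; see the end of Appendix \ref{ap:descent}.

Call $\bar w_i$ a \emph{network model} if each of its layers is a possibly random convex combination of the corresponding layers of $w_{1,i},\dots,w_{K,i}$. Examples are the individual agents and the centroid of \cite{LFV}. Lemma \ref{lem:dis} gives
\[
\E\|\nabla J_\pi(\bar w_i)\|^2\le2\E\|\nabla J_\pi(w_{c,i})\|^2+2\mu^2\delta^2B^2 .
\]
The case $q=2$ therefore establishes the stationarity guarantee of \cite{LFV} for every fixed $\kappa>0$, without IID data or bounded gradients.

For $q>2$ the remainder is $o(\mu)$. If $\pi$ is uniform, $\sigma,\Delta>0$ and $\mu=\sqrt{K\Delta/(\delta\sigma^2T)}$, we obtain linear speedup:
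\begin{equation}\label{eq:speedup}
\mathcal G_T\le8\sqrt{\frac{\delta\Delta\sigma^2}{KT}}+O\big(T^{-1}+T^{-(q-1)/2}\big)\qquad(T\to\infty).
\end{equation}

Uniformity of $\pi$ is not automatic. If $[c_{\ell k}]$ is the Metropolis matrix of a path with three agents, then \eqref{eq:weights} gives $\pi=(5,7,5)/17$, so on non-IID data the algorithm optimizes a reweighted risk. On any undirected graph this can be corrected locally. With Metropolis weights $m_{\ell k}$ and $N\ge K$, choose
\begin{equation}
c_{\ell k}=m_{\ell k}\quad(\ell\ne k),\qquad c_{kk}=\frac{(n_k-1)m_{kk}}{1-m_{kk}}.
\end{equation}
There is then no clipping at consensus, and $a_{kk}=m_{kk}$. Hence $\bar A=[m_{\ell k}]$ and $J_\pi=J$.

The constant $\tau$ covers all admissible sequences of matrices and can be exponentially large in $K$. It enters only the step-size range and the remainder. For bounded noise it can be replaced by the mixing time of $\bar A$.

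\begin{theorem}[Bounded noise]\label{thm:bounded}
Let Assumptions \ref{as:graph}--\ref{as:noise} hold, with $\|s_{k,i}\|\le\sigma_\infty$ almost surely. In \eqref{eq:consts}, replace $\sigma_q$ by $\sigma_\infty$ and take $\tau=\lceil(2/\gamma)\log(8\chi)\rceil$. If \eqref{eq:step} holds and $\tau\epsilon\le1$, then \eqref{eq:main} holds with $\mathcal R=\mu\delta\epsilon^2\nu^2/\gamma$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:bounded}.
\end{proof}

Take $\pi$ uniform and regard $\Delta,\delta,\sigma,\sigma_\infty,\zeta$ and $a\kappa$ as constants. If $\mu$ is at most a small multiple of $\gamma^2/(K\log K)$, the conditions of Theorem \ref{thm:bounded} hold and the last three terms in \eqref{eq:main} are $O(\mu/K)$. The rate $O(1/\sqrt{KT})$ therefore sets in after $O(K^3\log^2K/\gamma^4)$ iterations. Up to the logarithm, this is the transient time that \eqref{eq:classical} gives for classical diffusion on non-IID data.

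\section{Lower Bounds}
\subsection{Setup}
We use two networks with $K\ge3$ agents, both with uniform $\pi$. The \emph{complete network} has $c_{\ell k}=1$ for $\ell\ne k$, $c_{kk}=K-1$ and $N\ge K$, so that $a_{kk}=1/2$. The \emph{ring} has $c_{k\pm1,k}=1$, $c_{kk}=10$ and $N\ge2$, so that $a_{kk}=5/6$ and $a=1/12$.

On the ring, write $\partial x_k=x_{k+1}-x_{k-1}$. If the two scores $\omega_\pm=\omega^{(p)}_{k\pm1,k}$ are within a factor of two, there is no clipping, and the combination step reads
\begin{equation}\label{eq:ring}
w_k^{(p)}=(P\psi)_k^{(p)}+\frac{\theta_k^{(p)}}{12}\,\partial\psi_k^{(p)},\qquad
\theta_k^{(p)}=\frac{\omega_+-\omega_-}{\omega_++\omega_-}=\tanh\Big(\frac12\log\frac{\omega_+}{\omega_-}\Big).
\end{equation}
In all examples the noise is independent and identically distributed across agents and iterations.

\subsection{Results and Discussion}
\subsubsection{The additional term}
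The term $\mu^2\nu^4/(a\kappa)$ in \eqref{eq:main} has no counterpart in \eqref{eq:classical}. Its dependence on $\mu,\sigma,\zeta,\gamma$ and $\kappa$ is attained on every ring.

\begin{theorem}[Tightness]\label{thm:tight}
Fix a ring, $\kappa>0$, and $\sigma,\zeta\ge0$ with $\nu>0$. For every sufficiently small $\mu$ there is a scalar quadratic problem satisfying Assumptions \ref{as:smooth}--\ref{as:noise}, with $|s_{k,i}|=\sigma$ and $\delta=\mu\nu^2/\kappa$, for which
\begin{equation}
\frac1C\,\frac{\mu^2\nu^4}\kappa\le\liminf_{T\to\infty}\mathcal G_T\le\limsup_{T\to\infty}\mathcal G_T\le C\,\frac{\mu^2\nu^4}\kappa .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:tight}.
\end{proof}
On this problem, with $q=4$, the other steady-state terms of \eqref{eq:main} sum to at most $4\mu^2\nu^4/(K\kappa)+O(\mu^4)$. Since $C$ does not depend on $K$, they cannot absorb the additional term.

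\subsubsection{Noise moments}
Classical diffusion has linear speedup uniformly over all noise distributions of variance $\sigma^2$. DRT diffusion does not, because one agent with a rare large error can pull all the others along.

\begin{theorem}[Linear slowdown under a variance bound]\label{thm:moment}
Fix a complete network and $\delta,\sigma,\kappa>0$. For every sufficiently small $\mu$ there is a scalar quadratic problem satisfying Assumptions \ref{as:smooth}--\ref{as:noise}, with $\zeta=0$, $q=2$ and $\sigma_2=\sigma$, for which $\liminf_{T\to\infty}\mathcal G_T\ge K\mu\delta\sigma^2/C$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:moment}.
\end{proof}
Thus the factor $K$ in the noise term of \cite{LFV} is unavoidable under a variance bound alone. By Theorem \ref{thm:main}, a bound on any moment of order $q>2$ replaces it with $1/K$.

\subsubsection{The stabilizing constant}
When $\kappa$ is small, a layer whose norm stays of order $\mu$ can distort the weights of the other layers indefinitely.

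\begin{theorem}[Persistent bias]\label{thm:kappa}
On the ring with $K=3$, there is a fixed two-layer problem with identical smooth convex risks, bounded gradients and bounded noise, and an absolute constant $R_0$, with the following property. If $R\ge R_0$, $\mu\le R^{-3}$ and $0\le\kappa\le R^2\mu^2$, then for some common initialization, every network model satisfies
\begin{equation}
\E\|\nabla J(\bar w_i)\|^2\ge(200R^2)^{-2}\qquad\text{for all }i\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:kappa}.
\end{proof}
This problem meets all the assumptions of \cite{LFV}. For $\kappa=0$ and $R=R_0$ the lower bound does not depend on $\mu$, so no iterate is $O(\mu)$-mean-square-stationary. Combined with Theorem \ref{thm:main}, the example identifies the admissible choices of $\kappa$.

\begin{corollary}[Threshold for $\kappa$]
Let $\kappa=\kappa(\mu)\ge0$. Define the steady-state error as the supremum of $\limsup_T\mathcal G_T$ over the common initializations for which \eqref{eq:alg} is defined. This error tends to zero as $\mu\to0$, for every network and problem satisfying Assumptions \ref{as:graph}--\ref{as:noise}, if and only if $\kappa(\mu)/\mu^2\to\infty$.
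\end{corollary}
\begin{proof}
Theorem \ref{thm:main} with $q=2$ bounds the error by $O(\mu+\mu^2/\kappa)$, with a constant independent of $\kappa$ and of the initialization. Conversely, if $\kappa/\mu^2\not\to\infty$, then $\kappa\le R^2\mu^2$ along a sequence $\mu\to0$ for some fixed $R\ge R_0$, and Theorem \ref{thm:kappa} applies.
\end{proof}

\appendices

\section{Proof of Lemma \ref{lem:dis}}\label{ap:dis}
Let $\beta=1-3/(4\tau)$, so that $4^{-1/\tau}\le\beta$ by convexity. On each sample path, regard the combination steps as linear maps. By Lemma \ref{lem:weights}(i), any $n$ consecutive steps contract $D$ by a factor $4^{-\lfloor n/\tau\rfloor}\le4\beta^{n+1}$. Unrolling \eqref{eq:alg} shows that each quantity on the left of \eqref{eq:env} is at most
\[
y_i\triangleq4\beta^iD(w_0)+4\mu\sum_{j=1}^i\beta^{i-j}D(\hg_j).
\]
Assumptions \ref{as:smooth} and \ref{as:het} give
\begin{equation}\label{eq:Vg}
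\sqrt{V(g_i)}\le\zeta+\delta\sqrt{V_{i-1}} .
\end{equation}
Together with \eqref{eq:equiv} and \eqref{eq:step}, this implies
\[
y_i=\beta y_{i-1}+4\mu D(\hg_i)\le(\beta+4\mu\chi\delta)y_{i-1}+4\mu\chi\big(\zeta+\sqrt{V(s_i)}\big)\le(1-\eta)y_{i-1}+\eta Z_i .
\]
Since $y_0=h_0$, we obtain $y_i\le h_i$, which proves \eqref{eq:env}.

Next, $V$ is a quadratic form and the noise is centered. Therefore
\begin{align*}
\E[U_i\mid\F_{i-1}]&\le V(w_{i-1}-\mu g_i)+\mu^2V(g_i)+2\mu^2\sigma^2\\
&\le\Big(1+\frac\gamma8\Big)V_{i-1}+\frac{10\mu^2}\gamma V(g_i)+2\mu^2\sigma^2\\
&\le\Big(1+\frac\gamma8+\frac{20\mu^2\delta^2}\gamma\Big)V_{i-1}+20\mu^2\nu^2,
\end{align*}
by Young's inequality and \eqref{eq:Vg}. The condition $\mu\delta\le\gamma/13$ yields \eqref{eq:U}.

Jensen's inequality gives $V(s_i)^{q/2}\le\sum_k\pi_k\|s_{k,i}\|^q$. By Minkowski's inequality, $\E[Z_i^q\mid\F_{i-1}]\le(\mu B)^q=(\rho\epsilon)^q$. The bound on $\E h_i^q$ follows from \eqref{eq:h} and convexity. Finally, use Lemma \ref{lem:disp} when $h_i\le\rho$, and $V_i\le h_i^2$ otherwise. In both cases,
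\begin{equation}\label{eq:Vrec}
V_i\le(1-\gamma/2)U_i+\rho^2(h_i/\rho)^q .
\end{equation}
Hence $\E V_i\le(1-\gamma/4)\E V_{i-1}+20\mu^2\nu^2+\rho^2\epsilon^q$. Iterating from $V_0=0$ completes \eqref{eq:mom}. \qed

\section{Proof of Lemma \ref{lem:descent}}\label{ap:descent}
\emph{Evolution of the radius.} Put $\widetilde U_i=(1-\gamma/4)U_i$, and note that $U_i\le2h_i^2$ by \eqref{eq:env}. We claim that on every sample path
\begin{equation}\label{eq:claim}
\|e_i\|+\min\{V_i/\rho,2\rho\}\le\min\{\widetilde U_i/\rho,2\rho\}+6b_i .
\end{equation}
If $h_i\le\rho$, then $\widetilde U_i/\rho\le2\rho$, and \eqref{eq:claim} follows from Lemma \ref{lem:disp}. Suppose that $h_i>\rho$. In each layer, both $w_{c,i}$ and $\psi_{c,i}$ lie in the convex hull of the $\psi_{k,i}$, so $\|e_i\|\le D(\psi_i)\le h_i$. The left side of \eqref{eq:claim} is then at most $3h_i\le6b_i$.

Let $Y_i=(Z_i-\rho/2)_+$. By convexity, $b_i\le(1-\eta)b_{i-1}+\eta Y_i$. Since $12\tau+6=12\tau(1+\eta)$ and $\eta\le1/2$, adding $12\tau b_i$ to \eqref{eq:claim} gives
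\begin{equation}\label{eq:rplus}
\|e_i\|+r_i\le r_i^+\triangleq\min\{\widetilde U_i/\rho,2\rho\}+12\tau b_{i-1}+9Y_i .
\end{equation}
For $x\ge0$, $j\in\{1,2\}$ and $q\in[2,4]$, we have
\[
(x-\rho/2)_+^j\le(2/\rho)^{q-j}x^q,\qquad\min\{2x^2/\rho,2\rho\}^2\le4\rho^2(x/\rho)^q .
\]
We combine these with \eqref{eq:U}, \eqref{eq:mom} and the concavity of $\min\{\cdot,2\rho\}$ to get
\begin{equation}\label{eq:rmom}
\E[r_i^+\mid\F_{i-1}]\le r_{i-1}+m,\qquad m\triangleq\frac{20\mu^2\nu^2}\rho+72\rho\epsilon^q,\qquad
\E(r_i^+)^2\le C\tau^2\rho^2\epsilon^q .
\end{equation}

\emph{Evolution of the potential.} Write $G=\nabla J_\pi(w_{c,i-1})$. The centroid moves by $-\mu\hg_{c,i}+e_i$, whose norm is at most $d\triangleq\mu\|\hg_{c,i}\|+\|e_i\|$. Applying smoothness to both terms of $\Phi_i$, and then \eqref{eq:rplus}, we find
\begin{align*}
\Phi_i&\le J_\pi(w_{c,i-1})-J^o-\mu G^\top\hg_{c,i}+(\|e_i\|+r_i)\|G\|+\frac\delta2d^2+\delta r_id\\
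&\le J_\pi(w_{c,i-1})-J^o-\mu G^\top\hg_{c,i}+r_i^+\|G\|+\delta\mu^2\|\hg_{c,i}\|^2+\delta(r_i^+)^2 .
\end{align*}
The second line uses $d+r_i\le\mu\|\hg_{c,i}\|+r_i^+$. Because $\pi$ is deterministic, $\hg_{c,i}$ has conditional mean $g_{c,i}$ and conditional variance at most $\sigma^2\|\pi\|^2$. Moreover,
\[
-2G^\top g_{c,i}=\|g_{c,i}-G\|^2-\|G\|^2-\|g_{c,i}\|^2\le\delta^2V_{i-1}-\|G\|^2-\|g_{c,i}\|^2 .
\]
Using $\mu\delta\le1/2$, \eqref{eq:rmom} and $m\|G\|\le\mu\|G\|^2/4+m^2/\mu$, we arrive at
\begin{equation}\label{eq:onestep}
\E[\Phi_i\mid\F_{i-1}]\le\Phi_{i-1}-\frac\mu4\|G\|^2+\mu^2\delta\sigma^2\|\pi\|^2+\frac{\mu\delta^2}2V_{i-1}+\frac{m^2}\mu+\delta\,\E[(r_i^+)^2\mid\F_{i-1}].
\end{equation}
By \eqref{eq:mom}, \eqref{eq:rmom} and $\mu\delta\le\gamma$, the last three terms have expectation at most
\[
C\mu\left(\frac{\mu^2\delta^2\nu^2}\gamma+\frac{\mu^2\nu^4}{\rho^2}+\frac{\rho^2\epsilon^{2q}}{\mu^2}+\frac{\delta\tau^2\rho^2\epsilon^q}\mu\right).
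\]
Substituting $\rho^2=a\kappa/36^2$ and $\rho\epsilon=\mu B$ proves \eqref{eq:descent}. \qed

For distinct deterministic initial models, \eqref{eq:env}, \eqref{eq:U}, \eqref{eq:Vrec} and \eqref{eq:onestep} are unchanged, while $\E h_i^q\le(\rho\epsilon)^q+(1-\eta)^ih_0^q$. The bounds on $\E V_i$ and $\E(r_i^+)^2$ then gain summable terms that do not depend on $\mu$. Since $\mu\delta^2\le\delta$, their total contribution to the sum of \eqref{eq:onestep}, together with $\Phi_0$, is bounded independently of $\mu$ and $T$.

\section{Proof of Theorem \ref{thm:bounded}}\label{ap:bounded}
Consider an auxiliary recursion that uses the DRT weights when $D(u_i)\le\rho/\tau$ and uses $\bar A$ otherwise. By Lemma \ref{lem:weights}(ii), its transposed matrices are within $1/(8\tau)$ of $P$ in the maximum row-sum norm. Any product of $\tau$ of them is thus within $1/8$ of $P^\tau$. By \eqref{eq:equiv} and \eqref{eq:gap}, the Dobrushin coefficient of $P^\tau$ is at most $\chi(1-\gamma)^{\tau/2}\le1/8$. The product therefore has coefficient at most $1/4$.

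Apart from stochasticity, this is the only property of the weights used to prove \eqref{eq:env}. Hence the auxiliary recursion satisfies $D(u_i)\le h_i\le\mu B=\rho\epsilon\le\rho/\tau$ for all $i$, and so it coincides with DRT diffusion.

Lemma \ref{lem:disp} now applies at every iteration. Together with \eqref{eq:U}, it gives $\E V_i\le\E U_i\le C\mu^2\nu^2/\gamma$. Repeat the derivation of \eqref{eq:onestep} with $r_i=V_i/\rho$, $r_i^+=\widetilde U_i/\rho$ and $m=20\mu^2\nu^2/\rho$. Since $U_i\le2\rho^2\epsilon^2$, we have
\[
\E(r_i^+)^2\le2\epsilon^2\,\E U_i\le C\epsilon^2\mu^2\nu^2/\gamma .
\]
Summing \eqref{eq:onestep} gives the result. \qed

\section{Proof of Theorem \ref{thm:tight}}\label{ap:tight}
Take one scalar layer, the initial model $\sqrt\kappa$, noise uniform on $\{-\sigma,\sigma\}$, and
\[
J_k(w)=\frac\delta2(w-\sqrt\kappa)^2+\zeta\cos(2\pi k/K)\,w,\qquad\delta=\frac{\mu\nu^2}\kappa .
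\]
Inside angles, $\pi$ is the circle constant. We have $J'(w)=\delta(w-\sqrt\kappa)$. The upper bound is Theorem \ref{thm:main} with $q=4$.

For the lower bound, the constants in $O(\cdot)$ may depend on $K,N,\sigma,\zeta,\kappa$, but not on $\mu$, $i$ or the sample path. Put $\iota=0$ if $u_i=\psi_i$, and $\iota=1$ if $u_i=w_{i-1}$.

\emph{Linearization.} By induction, $\delta|w_{k,i}-\sqrt\kappa|\le\zeta+\sigma$. By \eqref{eq:env}, all entries of $u_i$ and $\psi_i$ are then within $O(\mu)$ of $w_{c,i-1}$. For small $\mu$ there is no clipping, and \eqref{eq:ring} holds with
\[
\theta_k=-\frac{u_{k+1}+u_{k-1}}{u_{k+1}^2+u_{k-1}^2+2\kappa}\,\partial u_k=-f(w_{c,i-1})\,\partial u_k+O(\mu^2),\qquad f(w)\triangleq\frac w{w^2+\kappa}.
\]
Here we used that the fraction is globally Lipschitz in $(u_{k+1},u_{k-1})$.

Let $\xi_{k,i}=\zeta\cos(2\pi k/K)+s_{k,i}$ and $X_i^j=\sum_{n=j}^{i-1}P^n\xi_{i-n}$ for $j\in\{0,1\}$. Modulo constant vectors, $w_i=P\psi_i+O(\mu^2)$ and $\psi_i=w_{i-1}-\mu\xi_i+O(\mu^2)$, and $P$ is a strict contraction. It follows that $\partial\psi_i=-\mu\partial X_i^0+O(\mu^2)$ and $\partial u_i=-\mu\partial X_i^\iota+O(\mu^2)$. Averaging \eqref{eq:ring} over the agents gives
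\begin{equation}\label{eq:centroidring}
w_{c,i}=w_{c,i-1}-\mu J'(w_{c,i-1})-\mu s_{c,i}-\frac{\mu^2}{12}f(w_{c,i-1})S_i+O(\mu^3),\qquad
S_i\triangleq\frac1K(\partial X_i^\iota)^\top\partial X_i^0 .
\end{equation}

\emph{Moments of $S_i$.} On the Fourier mode with angle $\vartheta_j=2\pi j/K$, the matrix $P$ has eigenvalue $\lambda_j=1-(1-\cos\vartheta_j)/6\in[2/3,1]$. On the same mode, $\partial^\top\partial$ has eigenvalue $4\sin^2\vartheta_j=24(1-\lambda_j)(1+\cos\vartheta_j)$. Summing geometric series yields
\begin{equation}\label{eq:ES}
\lim_{i\to\infty}\E S_i=\frac{24\sigma^2}K\sum_{j=1}^{K-1}\frac{(1+\cos\vartheta_j)\lambda_j^{2\iota}}{1+\lambda_j}+\frac{12\zeta^2(1+\cos\vartheta_1)\lambda_1^\iota}{1-\lambda_1}.
\end{equation}
We have $\sum_{j=1}^{K-1}(1+\cos\vartheta_j)=K-2$, $\cos\vartheta_1\ge-1/2$ and $\gamma=1-\lambda_1^2$. The limit therefore lies between $\nu^2/C$ and $C\nu^2$.

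For $j\in\{0,1\}$, the quantity $\E\|\partial X_i^j\|^2/K$ is at most the right side of \eqref{eq:ES} with $\iota=0$. Each coordinate of $\partial X_i^j$ is a constant plus a weighted sum of independent signs, so its fourth moment is at most three times its squared second moment. Since $|S_i|\le(\|\partial X_i^\iota\|^2+\|\partial X_i^0\|^2)/(2K)$, Minkowski's inequality gives $(\E S_i^2)^{1/2}\le C\nu^2$.

\emph{Balance of drifts.} We have $f(\sqrt\kappa)=1/(2\sqrt\kappa)$ and $|f'|\le1/\kappa$. Thus
\[
\Big|f(w)-\frac1{2\sqrt\kappa}\Big|\le\frac{|J'(w)|}{\delta\kappa}=\frac{|J'(w)|}{\mu\nu^2}.
\]
Take expectations in \eqref{eq:centroidring}, sum over $i\le T$ and divide by $\mu T$. The Cauchy--Schwarz inequality yields
\[
\frac\mu{24\sqrt\kappa}\cdot\frac1T\sum_{i=1}^T\E S_i\le C\sqrt{\mathcal G_T}+\frac{|\E w_{c,T}-w_{c,0}|}{\mu T}+O(\mu^2).
\]
For fixed $\mu$ the iterates are bounded, so the middle term vanishes as $T\to\infty$. For small $\mu$ we conclude that $\liminf_T\sqrt{\mathcal G_T}\ge\mu\nu^2/(C\sqrt\kappa)$. \qed

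\section{Proof of Theorem \ref{thm:moment}}\label{ap:moment}
Let $w^o=\sqrt{K\kappa}$ and $J_k(w)=\frac\delta2(w-w^o)^2$, and start at $w^o$. Put $b=w^o$ if $u_i=\psi_i$, and $b=2w^o$ if $u_i=w_{i-1}$. The noise takes each of the values $\pm b/\mu$ with probability $p_0=\mu^2\sigma^2/(2b^2)$ and is zero otherwise, so its variance is $\sigma^2$. Below, $o(1)$ refers to $\mu\to0$.

\emph{Effect of one jump.} Suppose that all agents are at $w^o$ and only agent $1$ draws nonzero noise, equal to $b/\mu$. Suppose also that the next iteration is noiseless.
\begin{itemize}
\item If $u_i=\psi_i$, then $\psi_1=0$. Every other agent gives agent $1$ a clipped score at least $K$ times that of each remaining neighbor, and hence a weight of at least $1/4$. After combining, all models are at most $3w^o/4$.
\item If $u_i=w_{i-1}$, the first combination uses $\bar A$. It leaves agent $1$ at $0$ and the others at $w^o(K-2)/(K-1)\in[w^o/2,w^o]$. In the next iteration the ratio of clipped scores is at least $K/4$, so every agent gives agent $1$ a weight of at least $1/10$.
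\end{itemize}
In both cases, after the two iterations all models are at most $0.9w^o+o(1)$. The weights are continuous for $\kappa>0$. Hence all models end up at most $0.95w^o$ if the agents merely start within $o(1)$ of $w^o$.

\emph{Frequency of jumps.} By induction, $|w_{k,i}-w^o|\le b/(\mu\delta)$ at all times. A noiseless iteration multiplies $\max_k|w_k-w^o|$ by at most $1-\mu\delta$. It multiplies $\min_k(w^o-w_k)$, when this is positive, by at least $1-\mu\delta$.

Let $n=\lceil\mu^{-3/2}\rceil$ and $i\ge n$. For each agent $k$ and each integer $1\le j\le1/(2\mu\delta)$, consider the event that the only nonzero noise in iterations $i-n+1,\dots,i$ is $s_{k,i-j}=b/\mu$. These events are disjoint, and each has probability $p_0(1-2p_0)^{Kn-1}=p_0(1-o(1))$.

On any of these events, at least $n/2$ noiseless iterations precede the jump, and they bring all agents within $o(1)$ of $w^o$. Consequently $w^o-w_{c,i}\ge0.05w^o(1-\mu\delta)^j\ge w^o/40$. Therefore
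\[
\E|J'(w_{c,i})|^2\ge(1-o(1))\,\frac{Kp_0}{2\mu\delta}\Big(\frac{\delta w^o}{40}\Big)^2\ge\frac{K\mu\delta\sigma^2}C
\]
for all $i\ge n$, provided $\mu$ is small enough. \qed

\section{Proof of Theorem \ref{thm:kappa}}\label{ap:kappa}
The first layer is a scalar $x$ and the second is a pair $(y,z)$. Let $\mathsf h(t)=t^2/2$ for $|t|\le2$ and $\mathsf h(t)=2|t|-2$ otherwise. Define
\[
J_k(x,y,z)=\mathsf h(x-3)+\mathsf h(y),\qquad s_{k,i}=(\xi_{k,i},\xi_{k,i},0),
\]
where the independent variables $\xi_{k,i}$ equal $2$ with probability $1/3$ and $-1$ otherwise. Thus $\E\xi=0$ and $\E\xi^2=\E\xi^3=2$. All agents start from $(2,0,\sqrt{R^2\mu^2-\kappa})$.

Put $\alpha=1/R$, so that $\mu\le\alpha^3$, and define $\iota$ as in Appendix \ref{ap:tight}. In this proof all constants in $O(\cdot)$ are absolute, and $R_0$ is taken sufficiently large. We show that the weights keep $y$ of order $R\mu$ for a positive fraction of the time, and that during this time they bias $x$. The first part is a second-moment drift computation in the spirit of \cite{Lamperti}.

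\emph{Linearization.} By induction, all models and intermediate models satisfy $|x-3|\le2$, $|y|\le2$ and $z^2+\kappa=R^2\mu^2$. In particular, the weights are defined even when $\kappa=0$.

With three agents and self-weights $5/6$, any two rows of a transposed combination matrix overlap in mass at least $1/6$. Its Dobrushin coefficient is therefore at most $5/6$. A gradient step increases the diameter of a coordinate by at most $3\mu$. Hence all these diameters are at most $18\mu$.

Let $v_i=\alpha y_{c,i}/\mu$, and abbreviate $v=v_{i-1}$. Then $|v|\le2\alpha/\mu$ and $v_i-v=O(\alpha)$. Fix an agent $k$, and let $v_\circ,v_+,v_-$ be $\alpha/\mu$ times the $y$-coordinates of $u_i$ at agents $k,k+1,k-1$. All three equal $v+O(\alpha)$. Since $x\ge1$, \eqref{eq:score} gives
\begin{align}
\log\frac{\omega_+^{(1)}}{\omega_-^{(1)}}&=\frac{(v_+-v_\circ)^2-(v_--v_\circ)^2}{1+v^2}+O(\alpha^3),\label{eq:l1}\\
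\log\frac{\omega_+^{(2)}}{\omega_-^{(2)}}&=-\log\frac{1+v_+^2}{1+v_-^2}+O(\mu^2).\label{eq:l2}
\end{align}
Both are $O(\alpha)$, so there is no clipping, and \eqref{eq:ring} holds with $\theta_k^{(p)}=O(\alpha)$.

Modulo constant vectors, $P$ acts as multiplication by $\lambda=3/4$. For $j\in\{0,1\}$ let $X_{k,i}^j=\sum_{n=j}^{i-1}\lambda^n\xi_{k,i-n}$. These variables are bounded, centered, and independent across $k$. Unrolling \eqref{eq:ring} shows that, in each of the coordinates $x$ and $y$ and modulo constant vectors,
\begin{equation}\label{eq:lin}
\psi_i=-\mu X_i^0+O(\mu\alpha),\qquad u_i=-\mu X_i^\iota+O(\mu\alpha).
\end{equation}

\emph{Drifts.} Define $\varphi(v)=1/(1+v^2)$ and
\[
S_i=\frac13\sum_k\partial X_{k,i}^\iota\,\partial X_{k,i}^0,\qquad
F_i=\frac13\sum_k\Big[(X_{k+1,i}^\iota-X_{k,i}^\iota)^2-(X_{k-1,i}^\iota-X_{k,i}^\iota)^2\Big]\partial X_{k,i}^0 .
\]
For the first layer, \eqref{eq:ring}, \eqref{eq:l1} and \eqref{eq:lin} give
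\begin{equation}\label{eq:x}
x_{c,i}-3=(1-\mu)(x_{c,i-1}-3)-\mu\xi_{c,i}-\frac{\mu\alpha^2}{24}\varphi(v)F_i+O(\mu\alpha^3).
\end{equation}
For the second layer, write $v_i=(1-\mu)v-\alpha\xi_{c,i}+e_i'$, where $e_i'=O(\alpha^2)$ comes from the last term in \eqref{eq:ring}. By \eqref{eq:l2},
\[
v\,\theta_k^{(2)}=-\frac{v(v_++v_-)}{2+v_+^2+v_-^2}(v_+-v_-)+O(\mu\alpha)=\alpha\big(1-\varphi(v)\big)\partial X_{k,i}^\iota+O(\alpha^2).
\]
The last estimate is uniform in $v$, because the gradient of $(s,t)\mapsto(s+t)/(2+s^2+t^2)$ is $O(1/(1+s^2+t^2))$. It follows that $ve_i'=-\frac{\alpha^2}{12}(1-\varphi(v))S_i+O(\alpha^3)$. Squaring $v_i$, and using $\E\xi_{c,i}^2=2/3$ and $(1-\mu)^2\le1-\mu$, we obtain
\begin{equation}\label{eq:v}
\E v_i^2\le(1-\mu)\E v_{i-1}^2+\alpha^2\Big(\frac23-\frac16\E\big[(1-\varphi(v_{i-1}))S_i\big]+O(\alpha)\Big).
\end{equation}

\emph{Decoupling.} Let $n_0=\lceil\alpha^{-1/2}\rceil$ and $i>n_0$. Replacing $\varphi(v_{i-1})$ by $\varphi(v_{i-n_0})$ causes an error $O(n_0\alpha)$. Truncating the sums $X_{k,i}^j$ to lags below $n_0$ changes $S_i$ and $F_i$ by $O(\lambda^{n_0})$, and makes them independent of $v_{i-n_0}$. The covariances of $\varphi(v_{i-1})$ with $S_i$ and with $F_i$ are therefore $O(\sqrt\alpha)$. Independence across agents gives
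\begin{align*}
\E S_i&=2\,\E[X_{k,i}^\iota X_{k,i}^0]=4\sum_{n=\iota}^{i-1}\lambda^{2n}\ge\frac{36}7-O(\sqrt\alpha),\\
\E F_i&=2\,\E[(X_{k,i}^\iota)^2X_{k,i}^0]=4\sum_{n=\iota}^{i-1}\lambda^{3n}\ge\frac{108}{37}-O(\sqrt\alpha)\ge2 .
\end{align*}
Set $p_i=\E\varphi(v_{i-1})\in[0,1]$ and $m_i=\E x_{c,i}-3$. Then \eqref{eq:x} and \eqref{eq:v} become
\begin{align*}
m_i&\le(1-\mu)m_{i-1}-\frac{\mu\alpha^2}{12}\big(p_i-O(\sqrt\alpha)\big),\\
\E v_i^2&\le(1-\mu)\E v_{i-1}^2+\alpha^2\Big(p_i-\frac4{21}+O(\sqrt\alpha)\Big).
\end{align*}

\emph{Conclusion.} The unknown $p_i$ cancels in the combination $\Theta_i=m_i+\frac\mu{12}\E v_i^2$. For small $\alpha$ and all $i>n_0$,
\[
\Theta_i\le(1-\mu)\Theta_{i-1}-\mu\alpha^2\Big(\frac1{63}-O(\sqrt\alpha)\Big)\le(1-\mu)\Theta_{i-1}-\frac{\mu\alpha^2}{100}.
\]
For $i\le n_0$ we have $m_i=-1+O(\mu n_0)$ and $v_i=O(\alpha n_0)$, so $\Theta_i\le-1/2$. By induction, $m_i\le\Theta_i\le-\alpha^2/100$ for every $i$.

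The first coordinate $\bar x_i$ of any network model is within $18\mu\le18\alpha^3$ of $x_{c,i}$, and the first coordinate of $\nabla J(\bar w_i)$ equals $\bar x_i-3$. Its expectation is thus at most $-\alpha^2/200$. Jensen's inequality completes the proof. \qed

\end{document}
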